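\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf A short proof of asymptotically exact filtering for compartmental
models with over-dispersed observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary, self-contained proof is given of Whitehouse's theorem that the
LawPAL filter recovers disease states and reporting probabilities in the large
population limit. The quadratic equation defining the Laplace mode directly
bounds the amount by which an observation can move the filter. This one
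inequality yields all three limits of the theorem, with no contrast function,
Kullback--Leibler divergence or theorem on convergence of maximizers. The law of
large numbers imported by the original proof is also proved in a few lines. The
state limits are obtained under exactly the original hypotheses. The reporting
probability is recovered at every time with positive limiting incidence. The
original proof uses this condition without stating it, and we show that it
cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic compartmental models describe an epidemic through the numbers of
individuals moving between finitely many disease states. When the population is
large, the proportions in these states stay close to a deterministic trajectory.
This is due to \citet{kurtz} in continuous time; for an almost sure version in
discrete time see \citet[Theorem 4.1]{leboudec}.

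Exact filtering for such models is usually too expensive. The Poisson
Approximate Likelihood (PAL) of \citet{wwr} propagates Poisson intensities
instead, and comes with a large population theory. \citet{whitehouse} allows the
reporting probability to vary randomly over time and handles it by a Laplace
approximation at each step. Theorem 1 of that paper asserts that the resulting
filter, called LawPAL, asymptotically recovers the compartment proportions, the
transition proportions and the reporting probabilities.

The only proof known to us is the original one. It takes a law of large numbers
from \citet{wwr} and then argues by induction on time. Each step recentres and
rescales the log posterior of the reporting probability, identifies its limit as
a negative Kullback--Leibler divergence, and cites a general argument to pass
from convergence of functions to convergence of their maximizers. Convergence of
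the updated intensities is deduced last.

We keep the induction but reverse the order of deduction, which makes those
three steps unnecessary. If $y$ is the reported count, $L$ the predicted
incidence and $\bar q$ the estimated reporting probability, then the update adds
$y-\bar qL$ to a single intensity. The equation for $\bar q$ gives
\[
|y-\bar qL|\le\max\{\sigma_q^{-2},\,y-L\},
\]
where $\sigma_q^2$ is the prior variance parameter. Because cases are
under-reported, the right side is negligible relative to the population size.
The update therefore disappears in the limit, which gives the state limits, and
dividing by $L$ gives the limit of $\bar q$.

The model, the algorithm, the quadratic equation and the prediction step of the
induction are those of \citet{whitehouse}. Our contribution is the inequality
above and its use. Bounding an implicit update by inspecting signs in its
defining equation is a familiar device; see \citet[Appendix D]{qin} for a
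different Poisson filter. The law of large numbers is not new, and we prove it
by the standard route through Hoeffding's inequality, which is applied to
models of this type by, for example, \citet{gast}. That inequality and the
Borel--Cantelli lemma are the only outside results needed.

Section \ref{sec:model} sets out the model, and Section \ref{sec:filter} the
filter and the inequality. Section \ref{sec:theory} proves the theorem. Section
\ref{sec:examples}, which is not part of the proof, shows that the original
assertion about reporting probabilities needs positive limiting incidence.
References to \citet{whitehouse} are to the 2025 arXiv text.

\section{Model}\label{sec:model}

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$. Vectors are columns, $\mb 1_m$ is the vector of ones,
$\mb e_k$ is the $k$th coordinate vector, and entries are written $v^{(k)}$ and
$A^{(k,l)}$. For nonzero $\mb v\in\mathbb R^m_{\ge0}$ put
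$\bs\eta(\mb v)=\mb v/(\mb 1_m^\top\mb v)$. Limits and the symbols $o(\cdot)$,
$O(\cdot)$ are entrywise and refer to $n\to\infty$. Implied constants may be
random.

\subsection{Latent compartmental model}
There are $n$ individuals and $m$ compartments. We are given a probability
vector $\bs\pi_0$ and, for each time $t$ and probability vector $\bs\eta$, a
row-stochastic $m\times m$ matrix $\mb K_{t,\bs\eta}$. The vector $\mb x_t$ of
compartment counts starts from $\mb x_0\sim\mathrm{Mult}(n,\bs\pi_0)$. At step
$t\ge1$, conditionally on the past, individuals move independently, one in
compartment $k$ going to $l$ with probability
$K^{(k,l)}_{t,\bs\eta(\mb x_{t-1})}$. The number who make this move is
$Z_t^{(k,l)}$, so that $\mb x_t=\mb Z_t^\top\mb 1_m$. The conditional mean of
$\mb Z_t$ is $\mb F_t(\mb x_{t-1})$, where
\[
\mb F_t(\mb v):=\operatorname{diag}(\mb v)\,\mb K_{t,\bs\eta(\mb v)},
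\qquad \mb F_t(\mb 0):=\mb 0 .
\]

\subsubsection{SEIR example}\label{sec:seir}
Number the susceptible, exposed, infected and removed compartments $1,\dots,4$.
For rates $\beta,\rho,\gamma>0$ take
\[
K^{(1,2)}_{t,\bs\eta}=1-e^{-\beta\eta^{(3)}},\qquad
K^{(2,3)}_{t,\bs\eta}=1-e^{-\rho},\qquad
K^{(3,4)}_{t,\bs\eta}=1-e^{-\gamma},
\]
with the remaining mass of each row on the diagonal.

\subsection{Over-dispersed observation model}
One transition $(i,j)\in[m]^2$ is monitored. Given the latent process and the
reporting probabilities $q_1,q_2,\dots$, the observations are independent with
\[
y_t\sim\mathrm{Bin}\big(Z_t^{(i,j)},q_t\big).
\]
The filter assigns to each $q_t$ a normal prior with parameters
$\mu_q\in[0,1]$ and $\sigma_q^2>0$, truncated to the unit interval.

\section{Approximate filtering}\label{sec:filter}

\subsection{The LawPAL algorithm}
Given a predicted incidence $L\ge0$ and an observation $y\ge0$, the filter
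estimates the reporting probability by the maximizer $\bar q$ of
$q^y\exp\{-qL-(q-\mu_q)^2/(2\sigma_q^2)\}$ over $q\ge0$. By differentiation,
$\bar q$ is the larger root of
\begin{equation}\label{eq:quad}
q^2+(\sigma_q^2L-\mu_q)\,q-\sigma_q^2y=0 .
\end{equation}
This root is real and nonnegative because the constant term is
nonpositive.\footnote{Equation \eqref{eq:quad} appears in \citet[Section
3.2]{whitehouse}. The solution printed there has $-4y\sigma_q^2$ under the
square root, a misprint for $+4y\sigma_q^2$. The original proof, like ours,
concerns the maximizer.} The filter then replaces $L$ by $y+(1-\bar q)L$.
Algorithm \ref{alg} gives the recursion. We omit the Laplace variance and the
likelihood increment, which do not feed back into it.

\begin{algorithm}[H]
\caption{LawPAL filter \citep{whitehouse}}\label{alg}
\begin{algorithmic}[1]
\State $\bar{\bs\lambda}_0\gets n\bs\pi_0$
\For{$t\ge1$}
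\State $\bs\Lambda_t\gets\mb F_t(\bar{\bs\lambda}_{t-1})$ and
       $L_t\gets\Lambda_t^{(i,j)}$
\State $\bar q_t\gets$ the larger root of \eqref{eq:quad} with
       $(y,L)=(y_t,L_t)$
\State $\bar{\bs\Lambda}_t\gets\bs\Lambda_t
       +(y_t-\bar q_tL_t)\,\mb e_i\mb e_j^\top$ \label{line:update}
\State $\bar{\bs\lambda}_t\gets\bar{\bs\Lambda}_t^\top\mb 1_m$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Size of the update}

\begin{lemma}\label{lem:update}
Let $y,L\ge0$ and let $\bar q$ be the larger root of \eqref{eq:quad}. Then
\[
|y-\bar qL|\le\max\{\sigma_q^{-2},\,y-L\}
\qquad\text{and}\qquad y+(1-\bar q)L\ge0 .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:quad} says that
\begin{equation}\label{eq:key}
y-\bar qL=\sigma_q^{-2}\,\bar q\,(\bar q-\mu_q).
\end{equation}
If $\bar q\le1$, the right side has modulus at most $\sigma_q^{-2}$, and the
second claim is clear. If $\bar q>1$, the right side is positive, so
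$0<y-\bar qL\le y-L$, which gives both claims.
\end{proof}

The second claim keeps all intensities nonnegative, so the algorithm is well
defined. One may prefer to maximize over $[0,1]$, that is, to replace a root
$\bar q>1$ by $1$. The update is then $y-L>0$ and both claims still hold. Hence
Theorem \ref{thm} below covers this convention too, with the same proof.

\section{Asymptotic filtering theory}\label{sec:theory}

Following \citet{whitehouse}, fix a horizon $T$ and true reporting probabilities
$q_{1:T}\in(0,1)^T$. A second subscript records the population size $n$. The
models for different $n$ are defined on a common probability space. This may be
the product space of the original paper, but any other coupling will do. The
original hypothesis is as follows.

\begin{assumption}\label{as}
For some $c>0$, the bound
\[
|\mb f_1^\top(\mb K_{t,\bs\eta}-\mb K_{t,\bs\eta'})\mb f_2|
\le c\,\|\mb f_1\|_\infty\|\mb f_2\|_\infty\|\bs\eta-\bs\eta'\|_\infty
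\]
holds whenever $t\ge1$, $\mb f_1,\mb f_2\in\mathbb R^m$ and $\bs\eta,\bs\eta'$
are probability vectors.
\end{assumption}

\paragraph{Law of large numbers.}
The limiting trajectory is
\[
\bs\nu_0:=\bs\pi_0,\qquad \mb N_t:=\mb F_t(\bs\nu_{t-1}),\qquad
\bs\nu_t:=\mb N_t^\top\mb 1_m ,
\]
and each $\bs\nu_t$ is a probability vector. Taking coordinate vectors in
Assumption \ref{as} shows that every entry of $\mb K_{t,\bs\eta}$ is Lipschitz
in $\bs\eta$, so $\mb F_t$ is continuous at $\bs\nu_{t-1}$. Thus, for
$\mb v_n\in\mathbb R^m_{\ge0}$,
\begin{equation}\label{eq:cont}
n^{-1}\mb v_n\to\bs\nu_{t-1}
\quad\Longrightarrow\quad
n^{-1}\mb F_t(\mb v_n)=\mb F_t(n^{-1}\mb v_n)\to\mb N_t .
\end{equation}

\begin{lemma}\label{lem:lln}
Under Assumption \ref{as}, almost surely, for $t=1,\dots,T$,
\[
n^{-1}\mb x_{t,n}\to\bs\nu_t,\qquad n^{-1}\mb Z_{t,n}\to\mb N_t,\qquad
n^{-1}y_{t,n}\to q_tN_t^{(i,j)} .
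\]
\end{lemma}

\begin{proof}
If $B\sim\mathrm{Bin}(M,p)$ with $M\le n$, then
$\Prob(|B-Mp|\ge a)\le2e^{-2a^2/n}$ for all $a>0$ \citep[Theorem 1]{hoeffding}.
This applies to each entry of $\mb x_{0,n}$, to each entry of $\mb Z_{t,n}$
given $\mb x_{t-1,n}$, and to $y_{t,n}$ given $\mb Z_{t,n}$. With $a=n^{2/3}$
the bound is nonrandom and summable in $n$, so by Borel--Cantelli, almost
surely,
\[
\mb x_{0,n}=n\bs\nu_0+o(n),\quad
\mb Z_{t,n}=\mb F_t(\mb x_{t-1,n})+o(n),\quad
y_{t,n}=q_tZ_{t,n}^{(i,j)}+o(n).
\]
The limits follow by induction on $t$, using \eqref{eq:cont} and
$\mb x_{t,n}=\mb Z_{t,n}^\top\mb 1_m$.
\end{proof}

\paragraph{Asymptotically exact filtering.}
The next result is Theorem 1 of \citet{whitehouse}, with the condition for its
last limit made explicit. The original proof needs the same condition when it
asserts that the limiting contrast has a unique maximizer: if $N_t^{(i,j)}=0$,
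that contrast is identically zero.

\begin{theorem}\label{thm}
Under Assumption \ref{as}, almost surely, for $t=1,\dots,T$,
\[
n^{-1}\bar{\bs\lambda}_{t,n}\to\bs\nu_t,\qquad
n^{-1}\bar{\bs\Lambda}_{t,n}\to\mb N_t,
\]
and $\bar q_{t,n}\to q_t$ for each such $t$ with $N_t^{(i,j)}>0$.
\end{theorem}

\begin{proof}
Fix an outcome for which the limits of Lemma \ref{lem:lln} hold. Suppose that
$n^{-1}\bar{\bs\lambda}_{t-1,n}\to\bs\nu_{t-1}$, as is the case for $t=1$, and
write $N=N_t^{(i,j)}$. By \eqref{eq:cont},
$n^{-1}\bs\Lambda_{t,n}\to\mb N_t$. In particular $L_{t,n}/n\to N$, while
$y_{t,n}/n\to q_tN$. Lemma \ref{lem:update} now gives
\[
\frac{|y_{t,n}-\bar q_{t,n}L_{t,n}|}{n}
\le\max\Big\{\frac{1}{n\sigma_q^2},\,\frac{y_{t,n}-L_{t,n}}{n}\Big\}
\longrightarrow\max\{0,(q_t-1)N\}=0 .
\]
By line \ref{line:update} of the algorithm,
$n^{-1}\bar{\bs\Lambda}_{t,n}\to\mb N_t$. Taking column sums gives
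$n^{-1}\bar{\bs\lambda}_{t,n}\to\bs\nu_t$ and closes the induction. The display
also shows that $\bar q_{t,n}L_{t,n}/n\to q_tN$. If $N>0$, dividing by
$L_{t,n}/n\to N$ gives $\bar q_{t,n}\to q_t$.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}

\subsection{A reporting probability that cannot be recovered}
The SEIR model of Section \ref{sec:seir} satisfies Assumption \ref{as}. Take
$\bs\pi_0=[0.99,\,0,\,0.01,\,0]^\top$ and monitor $(i,j)=(2,3)$. Nobody is
exposed at time $0$, so $y_{1,n}=L_{1,n}=0$, and \eqref{eq:quad} gives
$\bar q_{1,n}=\mu_q$ for every $n$. The unqualified assertion
$\bar q_{1,n}\to q_1$ is therefore false whenever $q_1\ne\mu_q$. No other
estimator is consistent either, since the law of the data does not involve
$q_1$.

Nothing else is lost in this example. We have $\nu_1^{(2)}>0$ and
$\nu_t^{(2)}\ge e^{-\rho}\nu_{t-1}^{(2)}$, so $N_t^{(2,3)}>0$ for $t\ge2$.
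Theorem \ref{thm} thus gives all the state limits and recovers $q_2,\dots,q_T$.
Our induction passes through time $1$ because it never uses convergence of
$\bar q_{t,n}$.

\subsection{Necessity of positive incidence}
The same failure occurs in every model whose limiting incidence vanishes at some
time.

\begin{proposition}\label{prop}
Let Assumption \ref{as} hold, let $1\le t\le T$, and suppose that
$N_s^{(i,j)}>0$ for $1\le s<t$.
\begin{enumerate}
\item[(a)] Almost surely, $\bs\Lambda_{t,n}=n\mb N_t+O(1)$.
\item[(b)] If $N_t^{(i,j)}=0$ then, for fixed $q_{1:t-1}$, there is at most one
$q_t\in(0,1)$ for which $\bar q_{t,n}\to q_t$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $\bar{\bs\lambda}_{s-1,n}=n\bs\nu_{s-1}+O(1)$, as is the case
for $s=1$. Then $\bs\eta(\bar{\bs\lambda}_{s-1,n})=\bs\nu_{s-1}+O(1/n)$, and the
Lipschitz property gives $\bs\Lambda_{s,n}=n\mb N_s+O(1)$. If $s<t$, then
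$\bar q_{s,n}$ converges by Theorem \ref{thm}, so the update at time $s$ is
$O(1)$ by \eqref{eq:key}. Hence $\bar{\bs\lambda}_{s,n}=n\bs\nu_s+O(1)$, and (a)
follows by induction.

(b) Suppose that $\bar q_{t,n}\to q_t$ in probability. By (a), $L_{t,n}=O(1)$
almost surely. So \eqref{eq:key} shows that $y_{t,n}-a_n\to0$ in probability,
where
\[
a_n:=q_tL_{t,n}+\sigma_q^{-2}q_t(q_t-\mu_q)
\]
is a function of the observations before time $t$. At most one integer is at
distance less than $1/2$ from $a_n$. A $\mathrm{Bin}(M,q_t)$ variable with
$M\ge1$ avoids any given integer with probability at least $\min\{q_t,1-q_t\}$,
as one sees by conditioning on all trials but one. Conditioning on
$\mb Z_{t,n}$ and the earlier observations therefore yields
\[
\min\{q_t,1-q_t\}\,\Prob\big(Z_{t,n}^{(i,j)}\ge1\big)
\le\Prob\big(|y_{t,n}-a_n|\ge\tfrac12\big)\to0 .
\]
Thus $y_{t,n}=0$ with probability tending to one, and on that event
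\eqref{eq:quad} gives $\bar q_{t,n}=\max\{\mu_q-\sigma_q^2L_{t,n},0\}$. This
maximum must then converge in probability to $q_t$. Its law does not depend on
$q_t$, so this can happen for at most one value of $q_t$.
\end{proof}

Applying (b) at the first time of vanishing incidence shows that the original
conclusion holds for all $q_{1:T}\in(0,1)^T$ if and only if $N_t^{(i,j)}>0$ for
all $t\le T$. Theorem \ref{thm} therefore proves the original statement in every
model for which it is true.

\section{Discussion and limitations}\label{sec:discussion}

The filtering theorem rests on two facts: binomial counts concentrate around
their means, and the LawPAL update is $o(n)$. Its proof uses Assumption \ref{as}
only through continuity of $\bs\eta\mapsto\mb K_{t,\bs\eta}$ at $\bs\nu_{t-1}$.
The Lipschitz bound is needed only for Proposition \ref{prop}.

Part (a) of that proposition also clarifies the sense in which the filter is
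exact. While the limiting incidence is positive, the predicted intensities stay
within a bounded distance of the deterministic trajectory $n\mb N_t$.
Fluctuations in the data are absorbed by $\bar q_{t,n}$, and the states are
recovered because the epidemic follows the same trajectory up to $o(n)$. Like
the original theorem, ours concerns a fixed horizon and a filter run with the
true $\bs\pi_0$ and $\mb K_{t,\bs\eta}$. It does not address consistency of
parameter estimates as $n$ and $T$ grow together, a question raised by
\citet{whitehouse}.

\begin{thebibliography}{9}

\bibitem[Gast et~al.(2018)]{gast}
Gast, N., D.~Latella, and M.~Massink (2018).
A refined mean field approximation of synchronous discrete-time population
models. arXiv:1807.08585.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

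\bibitem[Kurtz(1970)]{kurtz}
Kurtz, T.~G. (1970).
Solutions of ordinary differential equations as limits of pure jump Markov
processes. \emph{Journal of Applied Probability} 7, 49--58.

\bibitem[Le~Boudec et~al.(2007)]{leboudec}
Le~Boudec, J.-Y., D.~McDonald, and J.~Mundinger (2007).
A generic mean field convergence result for systems of interacting objects.
In \emph{Fourth International Conference on the Quantitative Evaluation of
Systems}, 3--18.

\bibitem[Qin and Wang(2026)]{qin}
Qin, H. and D.~Wang (2026).
Exponential wake-up overshoot in explicit Gaussian point-process filters.
arXiv:2610.35958.

\bibitem[Whitehouse(2025)]{whitehouse}
Whitehouse, M. (2025).
Accelerated inference for stochastic compartmental models with over-dispersed
partial observations. arXiv:2505.06935.

\bibitem[Whitehouse et~al.(2023)]{wwr}
Whitehouse, M., N.~Whiteley, and L.~Rimella (2023).
Consistent and fast inference in compartmental models of epidemics using Poisson
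Approximate Likelihoods.
\emph{Journal of the Royal Statistical Society Series B} 85, 1173--1203.

\end{thebibliography}

\end{document}
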